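# Every Local Solution of a Standard Quadratic Program Is Lyapunov Stable under Payoff-Monotonic Game Dynamics

Claude

*Autonomous unpublished manuscript*

For a symmetric payoff matrix, Pelillo and Torsello identified the asymptotically stable states of payoff-monotonic game dynamics with the *strict* local solutions of a standard quadratic program. Nonstrict solutions, which are common in the Motzkin-Straus formulation of the maximum clique problem, were left out. In this letter we remove the strictness assumption. For every symmetric payoff matrix and every continuous-time payoff-monotonic dynamics with Lipschitz growth rates, we prove that a state is Lyapunov stable if and only if it is a local solution. Moreover, a trajectory starting close enough to such a state converges, and its length is at most a constant times its initial distance from that state. No nondegeneracy is required of the program or of the dynamics. As an application, we determine the stability of a maximal clique at the critical value of the regularization parameter. Two smooth examples with six strategies mark the limits of the result: trajectories that do not approach a local solution may fail to converge, and a global maximizer of a cubic potential may be unstable.

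## 1 Introduction

A number of hard combinatorial problems can be written as the maximization of a quadratic form over the standard simplex. The best-known instance is the maximum clique problem, through the theorem of Motzkin and Straus (1965). Evolutionary game dynamics are natural heuristics for such programs, because they increase the objective function when the payoff matrix is symmetric. Their usefulness depends on how closely their stable states match the local solutions.

Pelillo and Torsello (2006) studied this question for all payoff-monotonic dynamics. Their theorem 2 equates asymptotic stability with strict local optimality. Their theorem 4 gives a threshold for the regularization parameter above which a maximal clique is stable under imitation dynamics, and below which it is unstable. The first result says nothing about the Lyapunov stability of nonstrict solutions, and the second omits the threshold itself. These cases do occur: for the path on three vertices, the Motzkin-Straus program already has a whole segment of global solutions.

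Nonstrict solutions are well understood for the replicator equations, where relative entropy is available. Neutrally stable states are Lyapunov stable (see Bomze & Weibull, 1995, and, for the connection with quadratic programs, Bomze, 2002), and all trajectories converge when the payoff matrix is symmetric (Losert & Akin, 1983). For general dynamics in potential games, Sandholm (2001) proved stability of *sets* of local maximizers, which does not prevent a trajectory from drifting along such a set. For gradient flows, individual nonstrict optima are handled by the Łojasiewicz inequality, in the analytic case by Absil and Kurdyka (2006) and in a subanalytic setting by Hoang and Nguyen (2026). That method needs quantitative control of the angle between velocity and gradient. Payoff monotonicity prescribes only the order of the growth rates, and gives no such control near the boundary of the simplex.

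We show that the equivalence between local optimality and Lyapunov stability nevertheless holds for every payoff-monotonic dynamics with symmetric payoffs and Lipschitz growth rates, together with a linear bound on the length of nearby trajectories (theorem 1). To our knowledge, even the stability assertion is new in this generality. We then apply it to cliques at the threshold. Finally, we show that the Losert-Akin theorem does not extend to all payoff-monotonic dynamics, and that theorem 1 fails for cubic potentials (theorem 2). In particular, theorem 1 cannot follow from analyticity of the objective alone.

The proof rests on a length estimate for paths whose growth rates are ordered by the gradient of a copositive form. One ingredient, the convex body in lemma 3, adapts an idea from the theory of successive projections (Aharoni, Duchet, & Wajnryb, 1984; Bárány, Goodman, & Pollack, 1991; see also Meshulam, 1996). A related length bound for products of projections onto subspaces is due to Güntürk and Thao (2019). The forms that arise here are in general indefinite, and this is the main difficulty.

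## 2 Selection Dynamics and Their Stationary Points

Let $J=\{1,\dots,n\}$, let $\Delta$ be the standard simplex of $\mathbb R^n$, and let $\sigma(x)$ be the support of $x$. A prime denotes transposition, $e$ is the all-ones vector, and subscripts such as $z_D$ and $Q_{DD}$ denote subvectors and submatrices. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, and $s^\pm=\max(\pm s,0)$. The length of a path on an interval $I$ is $\operatorname{len}_I(z)=\int_I|\dot z|\,dt$.

Given a symmetric matrix $A$, put $\pi_i(x)=(Ax)_i$ and consider the program
$$\text{maximize } \pi(x)=x'Ax\quad\text{subject to } x\in\Delta. \tag{2.1}$$
A *payoff-monotonic dynamics* is a system $\dot x_i=x_ig_i(x)$ on $\Delta$ such that $g$ is Lipschitz, $x'g(x)=0$, and
$$g_i(x)>g_j(x)\iff \pi_i(x)>\pi_j(x)\qquad(x\in\Delta). \tag{2.2}$$
This includes the $C^1$ dynamics of Pelillo and Torsello (2006). A stationary point is *Lyapunov stable* if trajectories starting sufficiently near it remain in any prescribed neighborhood. It is *asymptotically stable* if nearby trajectories also converge to it.

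We begin with some known facts (Weibull, 1995; Pelillo & Torsello, 2006).

**Proposition 1.** *A point $x$ is stationary if and only if $\pi_i(x)=\pi(x)$ for all $i\in\sigma(x)$. We have $\dot\pi\ge0$, with equality only at stationary points. The function $\pi$ takes finitely many values on the stationary points.*

**Proof.** The first two statements follow from equation 2.2, from $x'g(x)=0$, and from
$$\dot\pi=\sum_{i,j}x_ix_j(g_i-g_j)(\pi_i-\pi_j).$$
If $x$ and $y$ are stationary and have the same support, then $\pi(x)=y'Ax=x'Ay=\pi(y)$. ∎

**Proposition 2.** *There is a constant $L$ such that $|g_i-g_j|\le L|\pi_i-\pi_j|$ on $\Delta$ for all $i,j$.*

**Proof.** If $\pi_i-\pi_j$ has no zero in $\Delta$, use compactness. Otherwise apply the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus each $x\in\Delta$ is within a constant times $|\pi_i(x)-\pi_j(x)|$ of a zero of $\pi_i-\pi_j$ in $\Delta$. The Lipschitz function $g_i-g_j$ vanishes at that zero. ∎

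## 3 Ordered Paths of Copositive Forms

In this section, $Q$ is a symmetric $n\times n$ matrix with entries in $[-1,1]$. We assume that it is *copositive*, that is, $z'Qz\ge0$ for all $z\ge0$. Write
$$\ell=Qz,\qquad q=z'Qz,\qquad \rho=\max_i\ell_i^+,$$
and call $\ell_i$ the *loss* of strategy $i$. Let $S$ be the union of the supports of the vectors $y\ge0$ with $Qy=0$, and let $R=J\setminus S$. Adding such vectors, we find one whose support is exactly $S$. The letter $K\ge1$ denotes a sufficiently large constant depending only on $Q$.

We use the following fact: if $v\ge0$ and $v'Qv=0$, then $v$ minimizes the form on the orthant, and hence $Qv\ge0$.

**Lemma 1.** *For every $z\ge0$:*

*a. $\ell_i\ge-\sqrt q$ and $\min(z_i,\ell_i)\le\sqrt q$ for all $i$.*

*b. $|\ell|+|z_R|+\sqrt q\le K\rho$.*

*c. If $q>0$, there is $j$ with $\min(z_j,\ell_j)\ge q/(K\rho)$.*

*d. If $0<z_k\le\ell_k$, there is $j$ with $z_j\ge\ell_k/K$ and $\ell_j\ge z_k/K$.*

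**Proof.** For $s\ge-z_i$, copositivity gives $q+2s\ell_i+s^2\ge0$. Taking $s=-\ell_i$ when $\ell_i<0$, and $s=-\min(z_i,\ell_i)$ otherwise, proves part a.

The orthant is covered by finitely many polyhedral cones on which each coordinate of $Qz$ has a fixed weak sign. Fix finite sets of nonzero generators for these cones. Write $z=\sum_v\lambda_vv$, with $\lambda_v\ge0$, using the generators of one cone. There is no cancellation in this sum: $z_i\ge\lambda_vv_i$, and $\ell_i\ge\lambda_v(Qv)_i$ whenever $(Qv)_i>0$.

If $Qv\ne0$, then $Qv$ has a positive entry. Indeed, $Qv\le0$ would force $v'Qv=0$ and hence $Qv\ge0$. Therefore $\lambda_v\le K\rho$ for these generators. Their contribution $u=\sum_{Qv\ne0}\lambda_vv$ satisfies
$$0\le u\le z,\qquad |u|\le K\rho,\qquad Qu=\ell,\qquad u_R=z_R,\qquad u'\ell=q.$$
This proves part b. Choosing $j$ with $u_j\ell_j\ge q/n$ proves part c.

For part d, some generator $v$ has $(Qv)_k>0$ and $\lambda_v\ge\ell_k/K$. After enlarging $K$, we have $z_j\ge\ell_k/K$ for all $j\in\sigma(v)$. If $v'Qv>0$, some $j\in\sigma(v)$ has $(Qv)_j>0$, and then $\ell_j\ge\ell_k/K\ge z_k/K$. If $v'Qv=0$, then $Qv\ge0$ and
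$$v'\ell=z'Qv\ge z_k(Qv)_k,$$
so again some $j\in\sigma(v)$ has $\ell_j\ge z_k/K$. ∎

**Lemma 2.** *There is a matrix $M$, with columns $m_i$, such that $w=Mz$ satisfies $\ell_i=m_i'w$ for $i\in S$, and $\|w\|^2\le q$ for $z\ge0$. Moreover, for all $z,\tilde z\ge0$,*
$$|Qz-Q\tilde z|\le K\left(|z_R-\tilde z_R|+\sqrt{q(z)}+\sqrt{q(\tilde z)}\right). \tag{3.1}$$

**Proof.** Adding a large multiple of a nonnegative kernel vector with support $S$ shows that $z'Qz\ge0$ whenever $z_R\ge0$, whatever the signs in $z_S$. Hence $Q_{SS}$ is positive semidefinite, and the columns of $Q_{SR}$ are orthogonal to its kernel.

Take $M=[\,Q_{SS}^{1/2},\ (Q_{SS}^{1/2})^\dagger Q_{SR}\,]$, where the dagger denotes the pseudoinverse. Then $Q=M'M+\Sigma$, with $\Sigma$ zero outside its $R\times R$ block. For any $z_R\ge0$ we can choose $z_S$ so that $Mz=0$. Thus $\Sigma$ is copositive, and all assertions follow. ∎

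The next lemma supplies a function whose derivatives in the directions of $S$ are truncated losses.

**Lemma 3.** *There is a $C^1$ function $U(z,\tau)$ on $\mathbb R^n\times(0,\infty)$ whose first partial derivatives are bounded by $K$, and which satisfies $0\le U\le K\sqrt q$ for $z\ge0$. For $i\in S$, the derivative $\partial_iU$ has the sign of $\ell_i$, and*
$$\min(|\ell_i|,\tau)\le\tau|\partial_iU|\le|\ell_i|. \tag{3.2}$$
*In particular, $\tau\,\partial_iU=\ell_i$ when $i\in S$ and $|\ell_i|\le\tau$.*

**Proof.** If $S$ is empty, take $U=0$. Otherwise, let $\mathcal F$ be the finite family of intersections of the subspaces $m_i^\perp\subseteq\mathbb R^{S}$, $i\in S$, including the whole space. Let $\Pi_F$ be the orthogonal projection onto $F$. Choose $0=a_0<a_1<\dots<a_{|S|}<r^2$ successively, so that
$$\|\Pi_Fm_i\|\sqrt{a_{k+1}-a_k}>1+\|m_i\|\sqrt{a_k}$$
whenever $i\in S$, $F\in\mathcal F$ has codimension $k$, and $\Pi_Fm_i\ne0$. Define the compact convex set
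$$P=\{u:\ \|\Pi_Fu\|^2\le r^2-a_{\operatorname{codim}F}\ \text{ for all }F\in\mathcal F\}.$$

Suppose that the constraint for $F$, of codimension $k$, is active at $u\in P$. Then $\|u-\Pi_Fu\|^2\le a_k$. If $i\in S$ and $\Pi_Fm_i\ne0$, the constraint for $F^*=F\cap m_i^\perp$ gives
$$(m_i'\Pi_Fu)^2=\|\Pi_Fm_i\|^2\left(\|\Pi_Fu\|^2-\|\Pi_{F^*}u\|^2\right)\ge\|\Pi_Fm_i\|^2(a_{k+1}-a_k).$$
Consequently, either $m_i'\Pi_Fu=0$, or $m_i'u$ has the sign of $m_i'\Pi_Fu$ and $|m_i'u|>1$.

Now put
$$U(z,\tau)=\max_{u\in P}\left(u'Mz-\tfrac{\tau}{2}\|u\|^2\right).$$
The unique maximizer $u$ is the projection of $Mz/\tau$ onto $P$. Thus $U$ is $C^1$, with $\partial_iU=m_i'u$ and $\partial_\tau U=-\|u\|^2/2$, and $0\le U\le r\|Mz\|$.

Since $0$ is strictly feasible, $Mz/\tau-u$ is a nonnegative combination of the vectors $\Pi_Fu$ for the active constraints. So for $i\in S$, either $\ell_i/\tau=m_i'u$, or these two numbers have the same sign and $1<|m_i'u|\le|\ell_i|/\tau$. ∎

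We can now introduce the paths of interest. Let $z_1,\dots,z_n$ and $\tau$ be positive $C^1$ functions on $[a,b]$, and put $h_i=\dot z_i/z_i$. We call $z$ an *ordered path for $Q$ with tolerance $\tau$* if:

- (O1) $\ell_i>\ell_j+\tau$ implies $h_i\le h_j$.
- (O2) $|\ell_i|>\tau$ implies $h_i\ell_i\le0$.
- (O3) The function $\tau$ and all the ratios $\tau/z_i$ are nonincreasing.

No bound is imposed on the size of the rates $h_i$.

**Proposition 3.** *There are constants $\delta_Q>0$ and $K_Q$ such that every ordered path with $\tau\le\delta_Q\min_iz_i$ on $[a,b]$ satisfies*
$$\operatorname{len}_{[a,b]}(z_R)\le K_Q|\ell(a)|.$$

**Proof.** See appendix A. ∎

**Proposition 4.** *Under the same assumptions, and with a larger $K_Q$,*
$$\operatorname{len}_{[a,b]}(z)\le K_Q\big(|\ell(a)|+\tau(a)\big)+2\int_a^b\sum_{i:\,|\ell_i|\le\tau}|\dot z_i|\,dt.$$

**Proof.** By lemma 3 and (O2),
$$\frac{d}{dt}U(z,\tau)\le-\sum_{i\in S:\,|\ell_i|>\tau}|\dot z_i|+\sum_{i\in S:\,|\ell_i|\le\tau}|\dot z_i|+K|\dot z_R|+K|\dot\tau|.$$
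Integrate, and use $0\le U\le K^2|\ell|$, the monotonicity of $\tau$, and proposition 3. ∎

## 4 Lyapunov Stability and Quadratic Programming

We are ready for the main result.

**Theorem 1.** *Let $A$ be symmetric, and fix any payoff-monotonic dynamics (with Lipschitz growth rates, as in section 2). For $p\in\Delta$, the following are equivalent:*

*a. The point $p$ is a local solution of program 2.1.*

*b. The point $p$ is a Lyapunov stable stationary point.*

*c. There is a constant $K_p$, depending on $A$, $g$, and $p$, such that every trajectory starting sufficiently near $p$ satisfies*
$$\int_0^\infty|\dot x(t)|\,dt\le K_p\,|x(0)-p|. \tag{4.1}$$

*When these conditions hold, every trajectory starting sufficiently near $p$ converges to a local solution with value $\pi(p)$.*

**Proof.** Clearly c implies b. Assume b. By proposition 1, there is a compact neighborhood of $p$ in which all stationary points have value $\pi(p)$. A trajectory starting near $p$ stays in this neighborhood, and its accumulation points are stationary by LaSalle's principle. Since $\pi$ is nondecreasing, $\pi(x(0))\le\pi(p)$. This proves a.

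Under c, nearby trajectories converge to stationary points near $p$. These have value $\pi(p)$ and hence are local solutions too. It remains to prove that a implies c.

*Reduction to the orthant.* Let $Q$ be a positive multiple of $\pi(p)ee'-A$ with entries in $[-1,1]$. The first-order conditions give $Qp\ge0$ and
$$\sigma(p)\subseteq B:=\{i:(Qp)_i=0\}.$$
Put $T=J\setminus B$. If $v\in\Delta$ has support in $B$, the value of the form $Q$ at $p+s(v-p)$ is $s^2v'Qv$. By local optimality, $Q_{BB}$ is therefore copositive.

By proposition 2 and equation 2.2, there is $L$ such that
$$g_j-g_i\le L\big((Qx)_i-(Qx)_j\big)^+\le L(Qx)_i^++L(Qx)_j^-.$$
Define the continuous functions $g_0=\max_j\big(g_j-L(Qx)_j^-\big)$ and $h_i=g_i-g_0$. Then
$$-L(Qx)_i^+\le h_i\le L(Qx)_i^-.$$
Given a trajectory with $d=|x(0)-p|>0$, set
$$z(t)=x(t)\exp\Big(-\int_0^tg_0(x(s))\,ds\Big),\qquad \ell=Qz.$$
Then $x=z/|z|$ and $\dot z_i=z_ih_i$. Furthermore,
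$$\ell_i>\ell_j\Rightarrow h_i<h_j,\qquad h_i\ell_i\le0,\qquad|\dot z_i|\le L|\ell_i|. \tag{4.2}$$

At $p$ we have $h_i=0$ for $i\in B$, and $h_j<0$ for $j\in T$. Hence there are $c>0$ and $0<r\le1/2$ such that $|z-p|\le r$ implies
$$h_j\le-c\le h_i\qquad(j\in T,\ i\in B).$$
Consider an interval $[0,b]$ on which $|z-p|\le r$, and put $\zeta=|z_T|+d\exp(-ct)$. Then $\zeta(0)\le2d$ and $\dot\zeta\le-c\zeta$. All the ratios $z_i/\zeta$ with $i\in B$ are nondecreasing. Below, implied constants are independent of $b$ and of the trajectory.

*Separation of scales.* Choose $\Gamma\ge2$ with $2n/\Gamma\le\delta_{Q_{HH}}$ for all nonempty $H\subseteq B$. Cut $[0,b]$ at the first time at which each ratio reaches each of the values $1,\Gamma,\dots,\Gamma^{n+1}$. This gives at most $n(n+2)+1$ pieces.

On one piece $[s,t]$, each ratio stays within one of the intervals $[0,1],[1,\Gamma],\dots,[\Gamma^{n+1},\infty)$. There are at most $n$ ratios. So we can find $k\in\{0,\dots,n\}$ and a partition $J=H\cup D$, with $H\subseteq B$, such that throughout the piece
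$$z_i\ge\Gamma^{k+1}\zeta\quad(i\in H),\qquad z_j\le\Gamma^k\zeta\quad(j\in D).$$

Each $z_j$ with $j\in D$ is either nonincreasing, or the product of $\zeta$ and a bounded nondecreasing function. Therefore $\operatorname{len}_{[s,t]}(z_D)=O(d)$.

If $H$ is nonempty, put $\tau=2n\Gamma^k\zeta$ and $\ell^H=Q_{HH}z_H$. For $i\in H$ we have $|\ell_i-\ell_i^H|\le\tau/2$. By equation 4.2, $z_H$ is an ordered path for $Q_{HH}$ with tolerance $\tau$, and $\tau\le\delta_{Q_{HH}}\min_{i\in H}z_i$. Whenever $|\ell_i^H|\le\tau$, equation 4.2 also gives $|\dot z_i|\le2L\tau$. We have $\int\tau\,dt=O(d)$ and, since $(Qp)_H=0$,
$$|\ell^H(s)|=O(|z(s)-p|+d).$$
Proposition 4 now yields
$$\operatorname{len}_{[s,t]}(z)=O(|z(s)-p|+d).$$

*Conclusion.* Since $|z(s)-p|\le d+\operatorname{len}_{[0,s]}(z)$, induction over the bounded number of pieces gives $\operatorname{len}_{[0,b]}(z)\le K_0d$ for a constant $K_0$. If $(K_0+1)d<r$, the path never reaches distance $r$ from $p$, so the bound holds for every $b$. Finally, $|\dot x|\le2|\dot z|/|z|\le4|\dot z|$, which proves equation 4.1. ∎

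The order of the bound cannot be improved, since a trajectory converging to $p$ has length at least $|x(0)-p|$. The first part of the next corollary is theorem 2 of Pelillo and Torsello (2006).

**Corollary 1.** *Under the assumptions of theorem 1, a point is asymptotically stable if and only if it is a strict local solution. Any trajectory having a local solution as an accumulation point has finite length and converges to it.*

**Proof.** Near a strict local solution $p$, the only point with value $\pi(p)$ is $p$, so nearby trajectories converge to $p$. Conversely, if all nearby trajectories converge to $p$, proposition 1 gives $\pi(x)<\pi(p)$ for nearby $x\ne p$. For the last statement, apply equation 4.1 from times at which the trajectory is arbitrarily close to the solution. ∎

## 5 Maximal Cliques at the Critical Parameter

Let $G=(V,E)$ be a graph with adjacency matrix $A_G$, and let $\bar A$ be the adjacency matrix of its complement. Take $A=A_G+\alpha I$ with $\alpha<1$. By theorem 1, the set of Lyapunov stable states is the same for all payoff-monotonic dynamics. For $\alpha=0$, it consists of all local solutions of the Motzkin-Straus program, including those that are not characteristic vectors (see Pelillo & Jagota, 1995).

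Let $C\ne V$ be a maximal clique, and let $x^C$ be the uniform distribution on $C$. Write $\deg_C(i)$ for the number of neighbors of $i$ in $C$, and put
$$\gamma(C)=\max_{i\notin C}\deg_C(i)-|C|+1.$$
Let $T$ be the set of vertices attaining this maximum. Each of them has exactly $k=1-\gamma(C)\ge1$ nonneighbors in $C$. Define
$$\Theta=k\bar A_{TT}+k^2I-\bar A_{TC}\bar A_{CT}.$$

**Corollary 2.** *Under any payoff-monotonic dynamics, $x^C$ is asymptotically stable if $\gamma(C)<\alpha<1$ and unstable if $\alpha<\gamma(C)$. If $\alpha=\gamma(C)$, it is Lyapunov stable if and only if $\Theta$ is copositive, and asymptotically stable if and only if $v'\Theta v>0$ for all nonzero $v\ge0$.*

**Proof.** The difference $\pi_i(x^C)-\pi(x^C)$ vanishes on $C$. For $i\notin C$ it equals $(\deg_C(i)-|C|+1-\alpha)/|C|$. So the first-order conditions fail exactly when $\alpha<\gamma(C)$.

Otherwise we use the standard second-order test for quadratic programs (Contesse, 1980). A point satisfying the first-order conditions is a local solution if and only if $d'Ad\le0$ for all nonzero feasible directions $d$ with zero first-order change. It is a strict one if and only if all these inequalities are strict.

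If $\alpha>\gamma(C)$, these directions are supported in $C$, and $d'Ad=-(1-\alpha)\|d\|^2$. If $\alpha=\gamma(C)$, they are supported in $C\cup T$ and satisfy $e'd=0$ and $d_T\ge0$. In that case
$$-d'Ad=d'(\bar A+kI)d=k\,\|d_C+k^{-1}\bar A_{CT}d_T\|^2+k^{-1}d_T'\Theta d_T.$$
Every column of $\bar A_{CT}$ sums to $k$, so the choice $d_C=-k^{-1}\bar A_{CT}d_T$ satisfies $e'd=0$. Now apply theorem 1 and corollary 1. ∎

The noncritical cases, for imitation dynamics, are theorem 4 of Pelillo and Torsello (2006).

## 6 Two Limits of the Stability Theorem

It is natural to ask whether all trajectories converge, as they do for the replicator equations, and whether theorem 1 holds for more general potentials. Both answers are negative. For a potential $f$, payoff monotonicity means equation 2.2 with $\pi_i=\partial f/\partial x_i$.

**Theorem 2.** *Let $n=6$.*

*a. There are a symmetric payoff matrix and a $C^\infty$ payoff-monotonic dynamics with an interior trajectory that does not converge.*

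*b. There are a cubic potential and a $C^\infty$ payoff-monotonic dynamics for which a global maximizer on $\Delta$ is not Lyapunov stable.*

**Proof.** Put $u=x_1-x_3$ and $d=x_4-2x_5+x_6$. For $r\in\{0,1\}$, let
$$f_r=x_4^r\,u\,d-3(x_4^2+2x_5^2+3x_6^2).$$
For $r=0$ this is a quadratic form, so its payoffs come from a symmetric matrix. In both cases $\pi_1=-\pi_3=x_4^rd$ and $\pi_2=0$.

*The curve.* Let $a(t)=\cos(e^{3t})$ and $b(t)=-\int_t^\infty a(s)\,ds=O(e^{-3t})$. Define $x(t)=z(t)/|z(t)|$ by
$$z_1=e^{b},\qquad z_2=\exp\int_0^t\tfrac12a(s)^2\cos s\,ds,\qquad z_3=e^{-b},$$
$$z_4=e^{-2t},\qquad z_5=e^{-2t}(1+e^{-t}),\qquad z_6=e^{-2t}(1+2e^{-t}+e^{-5t}a).$$
Integration by parts gives $\log z_2=\frac14\sin t+c_0+o(1)$ for a constant $c_0$. Hence the accumulation points of $x(t)$ form a nondegenerate segment in
$$Z=\{x:\ x_1=x_3,\ x_4=x_5=x_6=0\}.$$
All payoffs vanish on $Z$.

Along the curve, $u=o(x_4)$ and $d=e^{-5t}a\,x_4$. Therefore
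$$(\pi_1,\dots,\pi_6)=x_4\big((0,0,0,-6,-12,-18)+o(1)\big).$$
The rates $h_i=\dot z_i/z_i$ are
$$h_1=a,\qquad h_2=\tfrac12a^2\cos t,\qquad h_3=-a,\qquad h_4=-2,$$
$$h_5=-2-e^{-t}+O(e^{-2t}),\qquad h_6=-2-2e^{-t}+O(e^{-2t}).$$
So, for $t\ge t_0$ with $t_0$ large, both the payoffs and the rates place strategy 6 strictly below 5, strategy 5 strictly below 4, and strategy 4 strictly below each of 1, 2, 3. Let $\mathcal C=\{x(t):t\ge t_0\}$.

*The dynamics.* On the interior of $\Delta$, put
$$\hat t(x)=\tfrac12\log\frac{\sqrt{x_1x_3}}{x_4},\qquad \hat a(x)=e^{5\hat t(x)}\frac{d}{x_4}.$$
On $\mathcal C$ these equal $t$ and $a(t)$. Near $\mathcal C$, define
$$\hat h=\left(\hat a,\ \tfrac12\hat a^2\cos\hat t,\ -\hat a,\ h_4(\hat t),\ h_5(\hat t),\ h_6(\hat t)\right).$$
On some open neighborhood $\Omega$ of $\mathcal C$, the strict inequalities above persist and $|\hat a|<2$. Since $\hat a$ has the sign of $d$, the components of $\hat h$ are ordered exactly as the payoffs on $\Omega$, ties included.

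Let $\mathcal O$ be the complement of $Z$ in the affine hull of $\Delta$. The set $\mathcal C$ is closed in $\mathcal O$. Choose a smooth $\chi:\mathcal O\to[0,1]$, supported in $\Omega$ and equal to 1 on $\mathcal C$. The functions $\tilde h_i=\chi\hat h_i+(1-\chi)\pi_i$ are again ordered as the payoffs.

Take a locally finite smooth partition of unity $(\varphi_k)$ on $\mathcal O$ with compact supports. Put $\varphi=\sum_k\varepsilon_k\varphi_k$, where $\varepsilon_k>0$ and $\varepsilon_k\|\varphi_k\tilde h\|_{C^k}\le2^{-k}$. Then $\varphi>0$ on $\mathcal O$, and $\varphi\tilde h$ extends smoothly by zero across $Z$. Consequently,
$$g_i=\varphi\Big(\tilde h_i-\sum_jx_j\tilde h_j\Big)$$
defines a $C^\infty$ payoff-monotonic dynamics. On $\mathcal C$ its vector field is $\varphi\,\dot x(t)$. Thus $\mathcal C$ is a forward orbit, and the case $r=0$ proves part a.

For $r=1$, we have $x_4|ud|\le\frac52x_4^2+x_5^2+\frac12x_6^2$ on $\Delta$, so $f_1\le0$. All accumulation points of $\mathcal C$ are therefore global maximizers. None is Lyapunov stable, because a trajectory accumulating at a stable point converges to it. ∎

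## 7 Conclusions

For symmetric payoff matrices, the Lyapunov stable states of a continuous-time payoff-monotonic dynamics with Lipschitz growth rates are exactly the local solutions of the associated standard quadratic program. Trajectories starting near such a solution converge and obey a linear length bound. This removes the strictness assumption from the earlier correspondence and covers the critical parameter in the analysis of maximal cliques. The examples of section 6 show that convergence cannot be extended to all trajectories, nor stability to cubic potentials. Our construction does not produce analytic growth rates, and we do not know whether nonconvergence can occur for those.

## Appendix A: Proof of Proposition 3

We use induction on $n$. There is nothing to prove if $R$ is empty, so assume that it is not. Then $\rho>0$ along the path, by lemma 1b.

Let $\delta$ be the constant to be chosen, so that $\tau\le\delta\min_iz_i$. For $H\subsetneq J$, let $S_H$, $R_H$, and $U_H$ be the objects of section 3 for the copositive matrix $Q_{HH}$. We take $K$ large enough for lemmas 1 to 3 to hold for all principal submatrices.

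For nonempty $D\subseteq J$, define the mean loss
$$F_D=\frac{z_D'\ell_D}{|z_D|}.$$
We shall choose weights $1=W_1\le\dots\le W_{n+1}$. Call the functions $W_{|D|}F_D$ and $W_{n+1}\sqrt q$ the *indicators*, and let $\Phi$ be their maximum. Since $F_{\{i\}}=\ell_i$, lemma 1b gives
$$\rho\le\Phi\le KW_{n+1}\rho. \tag{A.1}$$

**Claim.** *There are weights and constants $\delta,\Lambda>0$, depending only on $Q$, with the following property. If $v>0$, $X$ is an indicator, and $v/8\le X\le\Phi\le v$ throughout $[s,t]$, then*
$$X(t)\le X(s)+v/8,\qquad \operatorname{len}_{[s,t]}(z_R)\le\Lambda v.$$

The claim implies the proposition, as follows. Put $v=2\Phi(a)$, and suppose that $\Phi\le v$ on $[a,t]$. For an indicator with $X(t)>v/8$, apply the claim from the last time at which $X\le v/8$, or from $a$ if there is no such time. We find that every indicator satisfies $X(t)\le5v/8$. By continuity, $\Phi\le v$ on all of $[a,b]$.

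If $\operatorname{len}_{[a,t]}(z_R)>\Lambda v$, every indicator has been below $v/8$ at some time in $[a,t]$. The same argument then gives $\Phi(t)\le v/4=\Phi(a)/2$. So $z_R$ travels at most $2\Lambda\Phi(a)$ before $\Phi$ is halved. Restarting at each halving, we obtain
$$\operatorname{len}_{[a,b]}(z_R)\le4\Lambda\Phi(a),$$
and equation A.1 completes the argument.

To prove the claim, rescale $z$ and $\tau$ so that $v=1$. On $[s,t]$ we then have $\rho\le1$, $|z_R|\le K$, and $\tau\le K\delta$. Write $\lambda=\operatorname{len}_{[s,t]}(z_R)$.

### A.1 Mean-Loss Indicators

Let $X=W_kF_D$ with $|D|=k$. Put
$$H=J\setminus D,\qquad \mu=|z_D|,\qquad \theta=\frac1{8W_k},\qquad\beta=\frac\theta n.$$
Thus $F_D\ge\theta$. We show that the claim holds for $X$ if $W_{k+1}\ge1/\varepsilon$ and $\delta\le\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $Q$ and $W_k$. In this subsection, implied constants depend only on $Q$ and $W_k$. Our assumptions give
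$$\sqrt q\le\varepsilon,\qquad F_{D\cup\{i\}}\le\varepsilon\quad(i\in H),\qquad\tau\le\varepsilon\mu.$$

*Step 1: The strategies in $H$ have small losses and much larger masses than those in $D$.* At each time, some $\kappa\in D$ has $z_\kappa\ell_\kappa\ge\beta\mu$. Since $z_\kappa\le\mu$ and $\ell_\kappa\le1$,
$$\ell_\kappa\ge\beta,\qquad z_\kappa\ge\beta\mu. \tag{A.2}$$
By lemma 1a, $z_\kappa\le\varepsilon$, and so $\mu=O(\varepsilon)$. In particular, $H$ is nonempty, since otherwise $\beta\le\ell_\kappa\le\mu$.

For $i\in H$, the inequality $F_{D\cup\{i\}}\le\varepsilon$ gives $\mu(\theta-\varepsilon)\le z_i(\varepsilon-\ell_i)$. Also $\ell_i\ge-\varepsilon$ by lemma 1a. Hence
$$|\ell_i|\le\varepsilon,\qquad\mu=O(\varepsilon z_i)\qquad(i\in H). \tag{A.3}$$
Put $\xi=Q_{JD}z_D$ and $\ell^H=Q_{HH}z_H=\ell_H-\xi_H$. Then $|\xi_i|\le\mu$ for all $i$, and $|\ell^H|=O(\varepsilon)$.

*Step 2: There is little movement outside $S_H$.* We prove that
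$$\operatorname{len}_{[s,t]}(z_{J\setminus S_H})=O(\varepsilon(1+\lambda)). \tag{A.4}$$
By equation 3.1, we can divide $[s,t]$ into $O(1+\lambda)$ intervals on which every loss oscillates by at most $\beta/4$. Fix one, and let $T$ be the set of strategies whose loss is at least $\beta/2$ at some time in it.

Throughout this interval, members of $T$ have loss at least $\beta/4$. Thus $T\subseteq D$, and (O1) and (O2) give
$$h_j\le\min(0,h_i)\qquad(j\in T,\ i\in H). \tag{A.5}$$
At each time $\kappa\in T$, so $|z_T|\ge\beta\mu$. For $j\in D\setminus T$, condition (O1) gives $h_j\ge h_\kappa$, whence
$$-\dot z_j\le z_j|h_\kappa|\le|\dot z_T|/\beta.$$
The coordinates of $z_T$ are nonincreasing and of size $O(\varepsilon)$. So the total decrease of the coordinates of $z_D$ is $O(\varepsilon)$. Since $\mu=O(\varepsilon)$, the length of $z_D$ on this interval is $O(\varepsilon)$ too.

Next put $\tau_H=3|z_T|/\beta\ge\tau+2\mu$. Then $z_H$ is an ordered path for $Q_{HH}$ with tolerance $\tau_H$. Indeed, (O1) and (O2) follow from $|\xi_i|\le\mu$, and (O3) follows from equation A.5. By equation A.3,
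$$\tau_H=O\big(\varepsilon\min_{i\in H}z_i\big).$$
For small $\varepsilon$ the induction hypothesis applies, and the length of $z_{R_H}$ on the interval is $O(\varepsilon)$. Summing over the intervals proves equation A.4.

*Step 3: A corrected mean loss.* Define
$$\Psi=F_D+2U_H(z_H,2\mu)-\frac\tau\mu\,U(z,\tau).$$
By lemmas 1b and 3 and step 1, $\Psi-F_D=O(\varepsilon)$. With $\eta_j=z_j/\mu$,
$$\dot F_D=\frac{\xi'\dot z}{\mu}+\frac12\sum_{j,l\in D}\eta_j\eta_l(h_j-h_l)(\ell_j-\ell_l).$$
By (O1), the terms with $|\ell_j-\ell_l|>\tau$ are nonpositive. So the second summand is at most $\tau\sum_j\eta_j|h_j|\le|\dot z_D|$. It follows that
$$\dot\Psi\le\sum_{i\in S_H}b_i\dot z_i+O\Big(|\dot z_{J\setminus S_H}|+|\dot\tau|+\Big|\frac d{dt}\frac\tau\mu\Big|\Big), \tag{A.6}$$
where
$$a_i=\frac{\xi_i}{\mu}+2\,\partial_iU_H(z_H,2\mu),\qquad b_i=a_i-\frac\tau\mu\,\partial_iU(z,\tau).$$
Both $\tau$ and $\tau/\mu$ are nonincreasing, by (O3), and both are $O(\varepsilon)$. By equation A.4, the error term in equation A.6 has integral $O(\varepsilon(1+\lambda))$.

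Let $i\in S_H$. If $|\ell_i^H|\le2\mu$, lemma 3 gives $a_i=\ell_i/\mu$. Otherwise $|\ell_i|>\mu$, and $a_i$ has the sign of $\ell_i$ and modulus at least 1. In both cases $a_i$ has the sign of $\ell_i$, and
$$|a_i|\ge\min(|\ell_i|/\mu,1),\qquad a_i=\ell_i/\mu\ \text{ if }|\ell_i|\le\mu. \tag{A.7}$$

Suppose first that $i\in S_H\cap S$. If $|\ell_i|\le\tau$, then $b_i=0$. If $|\ell_i|>\tau$, then $b_i\ell_i\ge0$, because
$$(\tau/\mu)|\partial_iU|\le\min(|\ell_i|/\mu,K\varepsilon)\le|a_i|.$$
Thus $b_i\dot z_i\le0$, by (O2).

Suppose instead that $i\in S_H\cap R$. Then $b_i=a_i+O(\varepsilon)$, and either $a_i\dot z_i\le0$ or $|a_i|\le\tau/\mu\le\varepsilon$. Thus $b_i\dot z_i\le O(\varepsilon)|\dot z_i|$.

*Step 4: The decrease of $\Psi$ controls $z_R$.* Put $c=\beta/(2K)$ and
$$Y=\sum_{i:\,\ell_i\ge c\mu}|\dot z_i|.$$
For small $\varepsilon$, every $i\in S_H$ with $\ell_i\ge c\mu$ has $\dot z_i\le0$ and, by equation A.7, $b_i\ge c/2$. The terms of $Y$ outside $S_H$ are covered by equation A.4. Integrating equation A.6, we get
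$$F_D(t)-F_D(s)+\frac c2\int_s^tY\le O(\varepsilon(1+\lambda)). \tag{A.8}$$

Since $z_\kappa\le\varepsilon\le\ell_\kappa$, lemma 1d and equation A.2 provide, at each time, an index $j$ with $z_j\ge2c$ and $\ell_j\ge2c\mu$. Let $i\in R$. Either $\ell_i\ge c\mu$, and then $|\dot z_i|\le Y$, or $\ell_j>\ell_i+\tau$. In the second case (O1) gives
$$-\dot z_i\le z_i|h_j|\le\frac K{2c}\,Y.$$
Since $|z_R(t)|\le K$, it follows that
$$\lambda\le K+2\int_s^t\sum_{i\in R}(\dot z_i)^-=O\Big(1+\int_s^tY\Big). \tag{A.9}$$
Substituting in equation A.8 and taking $\varepsilon$ small, we obtain
$$F_D(t)-F_D(s)+\frac c4\int_s^tY\le\theta.$$
Hence $X(t)\le X(s)+1/8$. As $0\le F_D\le1$, we also have $\int_s^tY=O(1)$, and so $\lambda=O(1)$.

We now choose $W_2,\dots,W_{n+1}$ successively. Each $W_{k+1}\ge W_k$ is taken to be at least $1/\varepsilon_k$, where $\varepsilon_k$ is a value of $\varepsilon$ that works for all sets of size $k$. We also require $\delta\le\min_k\varepsilon_k$.

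### A.2 The Quadratic Indicator

Let $X=W_{n+1}\sqrt q$ and $\theta=1/(8W_{n+1})$, so that $\theta^2\le q\le1$. Implied constants may now depend on all the weights, but not on $\delta$. Put
$$\Psi=\tfrac12q-\tau U(z,\tau).$$
Then $\Psi-q/2=O(\delta)$, and
$$\dot\Psi=\sum_ib_i\dot z_i+O(|\dot\tau|),\qquad b_i=\ell_i-\tau\,\partial_iU.$$
By lemma 3 and (O2), $b_i\dot z_i\le0$ for $i\in S$, and $b_i\dot z_i\le O(\delta)|\dot z_i|$ for $i\in R$.

Put $c=\theta^2/(2K)$ and $Y=\sum_{i:\,\ell_i\ge c}|\dot z_i|$. For small $\delta$, the terms with $\ell_i\ge c$ satisfy $b_i\dot z_i\le-(c/2)|\dot z_i|$. By lemma 1c, at each time some $j$ has $z_j\ge2c$ and $\ell_j\ge2c$, so equation A.9 follows as before. Integrating and absorbing the term $O(\delta\lambda)$, we find, for small $\delta$,
$$\frac{q(t)-q(s)}2+\frac c4\int_s^tY\le\frac{\theta^2}2.$$
Thus $\sqrt{q(t)}\le\sqrt{q(s)}+\theta$, that is, $X(t)\le X(s)+1/8$, and $\lambda=O(1)$. Taking for $\Lambda$ the largest of the finitely many bounds on $\lambda$ proves the claim, and with it the proposition. ∎
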